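# Optimal Concentration of Dependence Estimates for Supervised Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Hilbert-Schmidt Independence Criterion (HSIC) can be estimated with bounded kernels. Song et al. (2007) bound the error of its unbiased estimate by $8\sqrt{\log(2/\delta)/m}$. We reduce the leading constant to $\sqrt{27/128}<0.46$ and show that no estimator achieves a smaller one. More generally, we find the optimal constant at every value of HSIC. We also give a bound that holds for all feature subsets and weights at once, and prove that its rate is minimax optimal for selecting features with a Gaussian kernel.

## 1 Introduction

In supervised feature selection we observe $m$ labelled points with $d$ features each, and look for a few features that are informative about the labels. Song et al. (2007) score a candidate subset by its HSIC with the labels (Gretton et al., 2005), and search for a high score by backward elimination (BAHSIC). The population score $H$ is unknown, so an unbiased estimate $\hat H$ takes its place. Their Theorem 2 justifies this step: for kernels with values in $[0,1]$, with probability at least $1-\delta$,

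$$|\hat H-H|\le 8\sqrt{\log(2/\delta)/m}.\tag{1}$$

Later work has established the optimality of the rate $m^{-1/2}$ (Kalinke & Szabó, 2024; Cribeiro-Ramallo et al., 2026). Two questions remain:

**I:** What is the best constant in (1), and how does it vary with the strength of the dependence?

**II:** How much accuracy is lost when the same sample is used to choose the features?

**Fixed Features.** We answer I by computing the largest asymptotic variance that $\hat H$ can have at each value of $H$. The worst distribution changes form at $H=1/36$, and the overall maximum is $27/256$. This gives a finite sample bound whose leading constant no estimator can improve.

**Selected Features.** A union bound over subsets of size $t$ adds about $t\log(d/t)$ to $\log(2/\delta)$. For bounded features and a Gaussian kernel with parameter $\sigma\ge 1/(2t)$, we show that the true cost has order $\min(1,\sigma)\,t\log(2d/t)$. BAHSIC takes $\sigma$ proportional to $1/t$, so the factor $t$ disappears.

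We treat I in Section 2 and II in Section 3. All proofs are in the appendix.

## 2 Estimates of Dependence

Let $k$ and $l$ be measurable kernels on domains $\mathcal X$ and $\mathcal Y$, with feature maps $\phi$ and $\psi$ into separable Hilbert spaces. We assume throughout that

$$\sup_{x,x'}\|\phi(x)-\phi(x')\|^2\le2,\qquad \sup_{y,y'}\|\psi(y)-\psi(y')\|^2\le2.\tag{2}$$

Kernels with values in $[0,1]$ satisfy (2). For $(x,y)\sim P$, write $\mathcal C=\mathbb E[(\phi(x)-\mathbb E\phi)\otimes(\psi(y)-\mathbb E\psi)]$ and $H=\|\mathcal C\|^2$. Unless stated otherwise, norms and inner products of operators are Hilbert-Schmidt.

The sample $Z$ consists of $m\ge4$ independent draws $(x_i,y_i)$ from $P$. With $K_{ij}=k(x_i,x_j)$ and $L_{ij}=l(y_i,y_j)$, the estimate of Song et al. (2007) is

$$\hat H=(m)_4^{-1}\sum_{(i,j,q,r)}\big(K_{ij}L_{ij}+K_{ij}L_{qr}-2K_{ij}L_{iq}\big).$$

Here $(m)_n=m!/(m-n)!$, and sums over tuples always run over distinct indices.

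**Concentration.** We will see that $H\le1/4$. On $[0,1/4]$ define

$$v(H)=\max\Big\{H(1-4H),\ 8H^{3/2}\big(1-2\sqrt H\big)\Big\}.\tag{3}$$

The first expression gives the maximum for $H\le1/36$, and the second for $H\ge1/36$. In terms of $\rho=2\sqrt H$ they equal $H(1-\rho^2)$ and $4H\rho(1-\rho)=\rho^3(1-\rho)$. Hence $v(H)\le H$, and the largest value of $v$ is $v(9/64)=27/256$.

**Theorem 1 (HSIC is Sharply Concentrated).** *Let $0<\delta<1$ and $\tau=\log(2/\delta)$. For every $P$, with probability at least $1-\delta$,*

$$|\hat H-H|\ \le\ \sqrt{\frac{2v(H)\,\tau}{m}}+\frac{16\,\tau}{m-3}\ \le\ \sqrt{\frac{27\,\tau}{128\,m}}+\frac{16\,\tau}{m-3}.$$

This improves on (1) whenever (1) is informative. Indeed, $|\hat H|\le1$ by (4) below, so the error never exceeds $5/4$. If $8\sqrt{\tau/m}\le5/4$, then $m\ge29$ and our bound is below $3.3\sqrt{\tau/m}$. For $m=10^4$ and $\delta=0.05$, the guaranteed error falls from $0.154$ to $0.015$.

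**Optimality.** Let $I\subseteq(0,1/4)$ be a nonempty open interval. Denote by $e_m(\delta,I)$ the infimum of those $e$ for which some estimator $\tilde H$ satisfies $\Pr(|\tilde H-H|\le e)\ge1-\delta$ for all $P$ with $H\in I$. The estimator may depend on $\delta$ and $I$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2 (The Constant is Optimal).** *Suppose both suprema in (2) equal $2$, and let $V=\sup_{h\in I}v(h)$. For $0<\delta<1/2$,*

$$\liminf_{m\to\infty}\sqrt m\,e_m(\delta,I)\ \ge\ \Phi^{-1}(1-\delta)\sqrt V.$$

As $\delta\to0$ we have $\Phi^{-1}(1-\delta)\sim\sqrt{2\log(2/\delta)}$, so this matches the leading term of Theorem 1. Taking $I=(0,1/4)$ shows that no estimator satisfies (1) for all $\delta$ with a constant below $\sqrt{27/128}$, even if a remainder $o(m^{-1/2})$ is allowed. Shrinking $I$ to a point shows that $v$ is optimal at every level of dependence.

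## 3 Feature Selection via Uniform Concentration

We now let the kernel on the data be chosen after seeing the sample. For nonzero weights $w\in[0,\infty)^d$, let

$$k_w(x,x')=\exp\Big(-\sum_{j=1}^d w_j\,r_j(x,x')\Big).$$

The dissimilarities $r_j$ take values in $[0,1]$ and are such that every $k_w$ is a kernel as in Section 2. On $[0,1]^d$, the choice $r_j=(x_j-x_j')^2$ gives Gaussian kernels and $r_j=|x_j-x_j'|$ gives Laplace kernels. Write $H_w$ and $\hat H_w$ for the resulting scores, and put

$$\Delta(w)=\sum_{j:\,w_j>0}w_j\log\frac{2d\,w_j}{\|w\|_1}\ \le\ \|w\|_1\log(2d).$$

**Theorem 3 (HSIC is Uniformly Concentrated).** *For every $P$ and $0<\delta<1$, with probability at least $1-\delta$, all $w$ simultaneously satisfy*

$$|\hat H_w-H_w|\le7\sqrt{H_w\,\epsilon_w}+8\,\epsilon_w,\qquad\text{where }\ \epsilon_w=\frac{\Delta(w)+\log(6/\delta)}{m-3}.$$

Solving the two quadratic inequalities gives $\big|\max(\hat H_w,0)^{1/2}-H_w^{1/2}\big|\le8\sqrt{\epsilon_w}$. This confidence interval is valid whatever procedure selected $w$.

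**BAHSIC.** A subset $\mathcal T$ with kernel parameter $\sigma$ has $\Delta=\sigma|\mathcal T|\log(2d/|\mathcal T|)$. BAHSIC standardises the features and uses the parameter $1/(2|\mathcal T|)$. If the features lie in $[0,1]$ and have empirical standard deviations at least $s$, its weights are at most $1/(2s^2|\mathcal T|)$, and so

$$\Delta(w)\le\frac{1}{2s^2}\log\frac{ed}{|\mathcal T|}.$$

For fixed $s$, a sample of size $m\gg\log d$ therefore estimates the scores of all $2^d-1$ subsets at once. This includes every subset visited during elimination.

**Optimality.** Take $\mathcal X=[0,1]^d$, labels $y=\pm1$, and $l(y,y')=1\{y=y'\}$. For $|\mathcal T|=t$, let $H_{\mathcal T}$ be the score under the kernel $\exp(-\sigma\sum_{j\in\mathcal T}(x_j-x'_j)^2)$. Let $\mathcal P_h$ be the class of distributions with $\max_{\mathcal T}H_{\mathcal T}\le h$.

**Theorem 4 (The Rate is Optimal).** *Let $1\le t\le d/2$, $\sigma\ge1/(2t)$, $0<h\le1/4$, and $\Gamma=\min(1,\sigma)\,t\log(2d/t)$. The minimax errors of estimation and of selection over subsets of size $t$,*

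$$\inf_{\tilde H}\sup_{P\in\mathcal P_h}\mathbb E\max_{\mathcal T}|\tilde H_{\mathcal T}-H_{\mathcal T}|\qquad\text{and}\qquad\inf_{\hat{\mathcal T}}\sup_{P\in\mathcal P_h}\mathbb E\Big[\max_{\mathcal T}H_{\mathcal T}-H_{\hat{\mathcal T}}\Big],$$

*are both within universal constant factors of $\min\{h,\sqrt{h\Gamma/m}\}$. The first rate is attained by clipping $\hat H_{\mathcal T}$ to $[0,h]$, and the second by maximising $\hat H_{\mathcal T}$.*

The theorem concerns statistical error only. It does not say that backward elimination finds the maximiser. Moreover, the population maximiser can itself miss relevant features (Liu & Ruan, 2024).

## 4 Connections to Other Bounds

We first consider fixed kernels. The lower bounds of Kalinke and Szabó (2024) and Cribeiro-Ramallo et al. (2026) are stated for $\sqrt H$, and identify the rate without a matching constant. Dette and Han (2026) note that $\hat H$ is semiparametrically efficient at each fixed $P$. Bernstein inequalities for U-statistics (Arcones, 1995; Maurer, 2019) give bounds of the same shape as Theorem 1, in terms of a variance that depends on the unknown $P$. Our contribution is the exact worst case (3) of that variance, and with it the minimax constant. The bound $H\le1/4$ has a counterpart for distance covariance in Çamkıran (2023).

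Among uniform bounds, covering arguments pay for the number of kernel parameters (Xu et al., 2024) or for $\log\binom dt$ (Wang et al., 2023). Ni and Huo (2024) use the Gaussian complexity of a class of transformations. These bounds do not shrink with $H$. Liu and Ruan (2020) already obtain sample sizes logarithmic in $d$ for weighted kernel objectives with binary labels. Theorem 3 adds the dependence on $H_w$, on the kernel parameter and on the subset size that Theorem 4 shows to be optimal.

The proof of Theorem 3 applies a change of measure to a mixture of kernels, as do Letarte et al. (2019) and Biggs et al. (2023). Our mixture is the Poisson product formula familiar from Monte Carlo methods (Beskos et al., 2006). Its components need not be positive definite, so we use it only on the degenerate part of $\hat H$.

## 5 Variants of the Bounds

The results cover the usual supervised problems. As in (1), the kernels must be fixed before sampling, apart from the weights in Theorem 3.

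**Classification.** The label kernel $1\{y=y'\}$ gives equality in (2) for two or more classes.

**Regression.** Gaussian and Laplace kernels of any width on a Euclidean space also give equality in (2), so Theorems 1 and 2 both apply.

**General bounded kernels.** If the suprema in (2) are any positive finite numbers $A$ and $B$, we may rescale the kernels by $2/A$ and $2/B$. The optimal leading constant is therefore $\frac{AB}{4}\sqrt{27/128}$.

## 6 Conclusion

This paper gives the optimal leading constant for estimating HSIC with bounded kernels, at every level of dependence. The unbiased estimate attains it. With a Gaussian kernel on bounded features, the same estimate is also rate optimal for comparing all subsets of a given size. We make no claim that the numerical constants $16$, $7$ and $8$ in Theorems 1 and 3 are the best possible.

## Appendix

Let $D_{ij}=\frac12(\phi(x_i)-\phi(x_j))\otimes(\psi(y_i)-\psi(y_j))$. Then $\|D_{ij}\|\le1$, and $\mathbb ED_{ij}=\mathcal C$ for $i\ne j$. We have

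$$\hat H=(m)_4^{-1}\sum_{(i,j,q,r)}\langle D_{ij},D_{qr}\rangle,\tag{4}$$

as one sees by expanding

$$\langle D_{ij},D_{qr}\rangle=\tfrac14(K_{iq}+K_{jr}-K_{ir}-K_{jq})(L_{iq}+L_{jr}-L_{ir}-L_{jq}).\tag{5}$$

With $\hat{\mathcal C}=(m)_2^{-1}\sum_{(i,j)}D_{ij}$, it follows that

$$\hat H-H=2\langle\mathcal C,\hat{\mathcal C}-\mathcal C\rangle+R,\qquad R=(m)_4^{-1}\sum_{(i,j,q,r)}\langle D_{ij}-\mathcal C,D_{qr}-\mathcal C\rangle.\tag{6}$$

For a function $g(u,u')$ of two independent variables, we call $\tilde g=g-\mathbb E_ug-\mathbb E_{u'}g+\mathbb E_{uu'}g$ its double centring. When $u$ and $u'$ are blocks of $n\in\{1,2\}$ observations, $U_n(g)$ denotes the average of $\tilde g$ over all ordered $2n$-tuples of sample points with distinct indices. In particular, $R=U_2(g)$ for the function $g$ in (5). Put $N_n=\lfloor m/(2n)\rfloor$.

**Lemma 5 (Degenerate Terms).** *If $g$ is measurable and $|g|\le1$, then $\mathbb E\,e^{sU_n(g)}\le\sqrt2$ for $|s|\le N_n/2$.*

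**Proof.** Write $N=N_n$. Take disjoint blocks $u_1,\dots,u_N,u'_1,\dots,u'_N$ from the sample, and set $B=N^{-2}\sum_{i=1}^N\sum_{j=1}^N\tilde g(u_i,u'_j)$. As in Hoeffding (1963), $U_n(g)$ is the average of $B$ over all permutations of the sample. By convexity it suffices to bound $\mathbb Ee^{sB}$.

Let $f(u')=N^{-1}\sum_ig(u_i,u')-\mathbb E_ug(u,u')$, so that $B=N^{-1}\sum_j\big(f(u_j')-\mathbb E_{u'}f(u')\big)$. Any bounded variable $X$ satisfies $\mathbb Ee^{X-\mathbb EX}\le\mathbb Ee^X\,\mathbb Ee^{-X}\le(\mathbb E\cosh X)^2$. Therefore

$$\big(\mathbb Ee^{X-\mathbb EX}\big)^N\le\mathbb E(\cosh X)^{2N}\le\mathbb Ee^{NX^2}.$$

Applying this to $X=sf(u')/N$, conditionally on the $u_i$, gives $\mathbb Ee^{sB}\le\mathbb Ee^{Nf(u')^2/4}$.

Now fix $u'$ and average over the $u_i$. Hoeffding's lemma gives $\mathbb Ee^{\lambda f(u')}\le e^{\lambda^2/(2N)}$ for all $\lambda$. With an independent standard normal $\zeta$,

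$$\mathbb Ee^{Nf(u')^2/4}=\mathbb Ee^{\zeta\sqrt{N/2}\,f(u')}\le\mathbb Ee^{\zeta^2/4}=\sqrt2.\qquad\blacksquare$$

**Lemma 6 (Variance Bound).** *We have $H\le1/4$. If $H>0$, there are measurable maps $\xi$ on $\mathcal X$ and $\eta$ on $\mathcal Y$, with values in the unit ball of $\ell_2$, such that*

$$2\big\langle\mathcal C,(\phi(x)-\phi(x'))\otimes(\psi(y)-\psi(y'))\big\rangle=\sqrt H\,\big\langle\xi(x)-\xi(x'),\eta(y)-\eta(y')\big\rangle.\tag{7}$$

*Moreover, $W=\langle\xi(x)-\mathbb E\xi,\ \eta(y)-\mathbb E\eta\rangle$ satisfies $\mathbb EW=2\sqrt H$ and $H\operatorname{Var}W\le v(H)$.*

**Proof.** We may assume $H>0$.

*Step 1: coordinates.* Take a singular value decomposition $\mathcal C=\sqrt H\sum_i\alpha_i\,e_i\otimes f_i$, with $\alpha_i\ge0$ and $\sum_i\alpha_i^2=1$. Define

$$\xi_0(x)=\big(\sqrt{2\alpha_i}\,\langle e_i,\phi(x)\rangle\big)_i,\qquad\eta_0(y)=\big(\sqrt{2\alpha_i}\,\langle f_i,\psi(y)\rangle\big)_i.$$

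These bounded maps satisfy (7), and so do their translates. Put $\rho=2\sqrt H$. The cross-covariance of $\xi_0$ and $\eta_0$ under $P$ is diagonal with entries $\rho\alpha_i^2$. It thus has trace $\rho$ and operator norm at most $\rho$.

*Step 2: the unit ball.* Let $Q$ be any finitely supported distribution on $\mathcal X$, and let $\Sigma_Q$ be the covariance operator of $\phi$ under $Q$. Then $\|\Sigma_Q\|$ is the $L^2(Q\otimes Q)$ norm of $\langle\phi(x)-\mathbb E_Q\phi,\ \phi(x')-\mathbb E_Q\phi\rangle$. This function is the double centring of $\frac12(1-\|\phi(x)-\phi(x')\|^2)$, which lies in $[-\frac12,\frac12]$. Double centring is an orthogonal projection, so $\|\Sigma_Q\|\le\frac12$. By Cauchy-Schwarz,

$$\operatorname{Var}_Q\xi_0:=\mathbb E_Q\|\xi_0-\mathbb E_Q\xi_0\|^2=2\sum_i\alpha_i\langle e_i,\Sigma_Qe_i\rangle\le2\|\Sigma_Q\|\le1.$$

It follows that the range of $\xi_0$ lies in a ball of radius one. This duality between variance and radius is known (see Lim & McCann, 2022), and we include the argument.

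Let $\nu=\sup_Q\operatorname{Var}_Q\xi_0\le1$. For $n\ge2$, choose $Q_n$ with variance at least $\nu-n^{-2}$, and let $c_n=\mathbb E_{Q_n}\xi_0$. Mixing $Q_n$ with a point mass of weight $1/n$ at any $x$ gives

$$(1-n^{-1})\big(\nu-n^{-2}+n^{-1}\|\xi_0(x)-c_n\|^2\big)\le\nu.$$

Hence $\|\xi_0(x)-c_n\|^2\le n\nu/(n-1)+1/n$. The bounded sequence $c_n$ has a weakly convergent subsequence, and its limit $c$ satisfies $\|\xi_0(x)-c\|\le1$ for all $x$. Set $\xi=\xi_0-c$, and obtain $\eta$ from $\eta_0$ in the same way.

*Step 3: the variance.* Let $a=\mathbb E\xi$, $b=\mathbb E\eta$, $\tilde\xi=\xi-a$, $\tilde\eta=\eta-b$ and $s=\|a\|\|b\|$. Step 1 gives $\mathbb EW=\rho$. Step 2 gives, pointwise,

$$\|\tilde\xi\|^2\le1-\|a\|^2-2\langle a,\tilde\xi\rangle,\qquad\|\tilde\eta\|^2\le1-\|b\|^2-2\langle b,\tilde\eta\rangle.\tag{8}$$

Taking expectations in each inequality, we find

$$\rho^2\le\mathbb E\|\tilde\xi\|^2\,\mathbb E\|\tilde\eta\|^2\le(1-\|a\|^2)(1-\|b\|^2)\le(1-s)^2.$$

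Thus $0\le s\le1-\rho$, and in particular $H\le1/4$.

Next we multiply the two inequalities in (8) before taking expectations. The linear terms vanish, and the operator norm bound of Step 1 controls the bilinear term:

$$\mathbb EW^2\le\mathbb E\big[\|\tilde\xi\|^2\|\tilde\eta\|^2\big]\le(1-\|a\|^2)(1-\|b\|^2)+4\,\mathbb E\big[\langle a,\tilde\xi\rangle\langle b,\tilde\eta\rangle\big]\le(1-s)^2+4\rho s.$$

The right side is convex in $s$, so it is largest at $s=0$ or $s=1-\rho$. Subtracting $\rho^2$ gives $\operatorname{Var}W\le\max\{1-\rho^2,\ 4\rho(1-\rho)\}=v(H)/H$. $\blacksquare$

**Proof [Theorem 1].** Suppose $H>0$, and let $W_i$ be the value of $W$ at observation $i$. By (7), $2\langle\mathcal C,D_{ij}\rangle=\frac12\sqrt H\langle\tilde\xi_i-\tilde\xi_j,\tilde\eta_i-\tilde\eta_j\rangle$. Substituting into (6) gives $\hat H-H=X_1+X_2+X_3$, where

$$X_1=\frac{\sqrt H}{m}\sum_i(W_i-\mathbb EW),\qquad X_2=-\sqrt H\,U_1(g_1),\qquad X_3=R,$$

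and $g_1((x,y),(x',y'))=\langle\xi(x),\eta(y')\rangle\in[-1,1]$. If $H=0$, the decomposition holds with $X_1=X_2=0$.

For each $i$ we find $s_i>0$ and $c_i$ such that

$$\mathbb E\,e^{s_i(X_i-c_i)}\le e^{-\tau}.\tag{9}$$

The variables $\sqrt H(W_i-\mathbb EW)$ have variance at most $v=v(H)$, and absolute value at most $\frac12(4+1)<3$. Bernstein's bound on the moment generating function therefore gives

$$\log\mathbb Ee^{sX_1}\le\frac{s^2v}{2m(1-s/m)},\qquad0<s<m.$$

So (9) holds with $1/s_1=1/m+\sqrt{v/(2m\tau)}$ and $c_1=\sqrt{2v\tau/m}+\tau/m$. If $v=0$, then $X_1=0$ almost surely and the same choice works.

For the other two terms take $s_2=N_1$ and $s_3=N_2/2$. Since $\sqrt H\le\frac12$, Lemma 5 gives (9) with $c_i=(\tau+\log\sqrt2)/s_i\le3\tau/(2s_i)$. Hence $c_2\le3\tau/(m-1)$ and $c_3\le12\tau/(m-3)$.

Finally let $1/s=\sum_i1/s_i$. By convexity,

$$\mathbb E\,e^{s\sum_i(X_i-c_i)}\le\sum_i\frac{s}{s_i}\,\mathbb E\,e^{s_i(X_i-c_i)}\le e^{-\tau}=\frac\delta2.$$

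By Markov's inequality, $\hat H-H$ exceeds $\sum_ic_i\le\sqrt{2v\tau/m}+16\tau/(m-3)$ with probability at most $\delta/2$. The same argument applies to the variables $-X_i$. $\blacksquare$

**Proof [Theorem 2].** We use Le Cam's two point method. Fix $h\in I$. Choose points $x^0,x^1,y^0,y^1$ for which

$$\gamma=\tfrac14\|\phi(x^0)-\phi(x^1)\|^2\,\|\psi(y^0)-\psi(y^1)\|^2$$

is so close to $1$ that $\gamma h\in I$. If $(x,y)=(x^A,y^B)$ for random bits $A$ and $B$, then $H=4\gamma\operatorname{Cov}(A,B)^2$. Consider two families indexed by $p\in(0,\frac12)$, and in each write $H=\gamma f(p)$.

(i) The bit $A$ is fair, and $B$ is $A$ flipped independently with probability $p$. Then $f=(1-2p)^2/4$ and $p(1-p)f'^2=f(1-4f)$.

(ii) The bits are equal, and take the value $1$ with probability $p$. Then $f=4p^2(1-p)^2$ and $p(1-p)f'^2=8f^{3/2}(1-2\sqrt f)$.

In both families $f$ maps $(0,\frac12)$ onto $(0,\frac14)$. One of them therefore contains a $p$ with $f(p)=h$ and $p(1-p)f'(p)^2=v(h)$.

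Fix $0<u<\Phi^{-1}(1-\delta)$ and set $p_\pm=p\pm u\sqrt{p(1-p)/m}$. For large $m$ the two corresponding values of $H$ lie in $I$. They differ by $(2+o(1))\,u\gamma\sqrt{v(h)/m}$.

In either family the likelihood ratio of $p_+$ to $p_-$ is increasing in a binomial count. The sum of the two error probabilities of a test is thus minimised by thresholding that count. By the central limit theorem, this minimum tends to $2\Phi(-u)>2\delta$.

An estimator that is accurate to less than half the gap, with probability at least $1-\delta$ under both distributions, would give a test with error sum at most $2\delta$. Hence $\liminf_m\sqrt m\,e_m(\delta,I)\ge u\gamma\sqrt{v(h)}$. Let $\gamma\to1$ and $u\to\Phi^{-1}(1-\delta)$, and take the supremum over $h$. $\blacksquare$

**Proof [Theorem 3].** We first show that $R$ controls the whole error in (6). The operator $\hat{\mathcal C}-\mathcal C$ is the average, over permutations of the sample, of $N_1^{-1}\sum_{i\le N_1}(D_{2i-1,2i}-\mathcal C)$. Apply convexity of the squared norm and expand the square. The diagonal terms are at most $(1+\frac12)^2$, and each off-diagonal term averages to $R$. For every kernel and every sample, this gives

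$$\|\hat{\mathcal C}-\mathcal C\|^2\le\frac{9}{4N_1}+|R|.\tag{10}$$

Next we bound $R_w$, the value of $R$ for $k_w$. For a finite sequence $\theta=(j_1,\dots,j_n)$ of features, possibly empty or with repetitions, let $k_\theta=\prod_{i\le n}(1-r_{j_i})$. Let $g_\theta$ be the right side of (5) with $k_\theta$ in place of $k$. Since $k_\theta$ takes values in $[0,1]$, we have $|g_\theta|\le1$.

Put $\lambda=\|w\|_1$. Define a distribution $Q_w$ on sequences by drawing $n$ from the Poisson law with mean $\lambda$, and then drawing the $j_i$ independently with probabilities $w_j/\lambda$. Then

$$\mathbb E_{\theta\sim Q_w}k_\theta=\sum_{n\ge0}\frac{e^{-\lambda}}{n!}\Big(\lambda-\sum_jw_jr_j\Big)^n=k_w.$$

By linearity, $R_w=\mathbb E_{\theta\sim Q_w}U_2(g_\theta)$.

Let $\Pi$ be the distribution that gives mass $2^{-n-1}d^{-n}$ to each sequence of length $n$. Poisson probabilities are at most one, so

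$$\mathrm{KL}(Q_w\|\Pi)\le(\lambda+1)\log2+\sum_{j:\,w_j>0}w_j\log\frac{dw_j}{\lambda}=\log2+\Delta(w).$$

By Lemma 5 and Markov's inequality, with probability at least $1-\delta$,

$$\mathbb E_{\theta\sim\Pi}\,e^{N_2|U_2(g_\theta)|/2}\le2\sqrt2/\delta.$$

This event does not involve $w$. On it, the Donsker-Varadhan inequality $\mathbb E_QF\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^F$ gives, for every $w$,

$$|R_w|\le\frac2{N_2}\Big(\Delta(w)+\log\frac{4\sqrt2}{\delta}\Big)\le8\epsilon_w.$$

Also $9/(4N_1)\le4.5/(m-1)\le3\epsilon_w$, so the right side of (10) is at most $11\epsilon_w$. Now (6) and Cauchy-Schwarz give $|\hat H_w-H_w|\le2\sqrt{11H_w\epsilon_w}+8\epsilon_w$, and $2\sqrt{11}<7$. $\blacksquare$

**Proof [Theorem 4].** Maximising any family of estimates $\tilde H_{\mathcal T}$ loses at most $2\max_{\mathcal T}|\tilde H_{\mathcal T}-H_{\mathcal T}|$ in score. In particular, the lower bound need only be proved for selection.

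*Upper bounds.* Note that $\Gamma\ge\log2$. If $\sigma\le1$, apply Theorem 3 with $\Delta=\Gamma$. If $\sigma>1$, apply Theorem 1 and a union bound, using $v(H)\le h$ and $\log\binom dt\le2\Gamma$. In either case, integrating the tail gives

$$\mathbb E\max_{\mathcal T}|\hat H_{\mathcal T}-H_{\mathcal T}|\le c_0\big(\sqrt{h\Gamma/m}+\Gamma/m\big)$$

with a universal $c_0$. This proves both upper bounds when $\Gamma/m\le h$. Otherwise it suffices to note that the clipped estimation error and the selection loss are each at most $h$.

*A family of distributions.* Let $q=1-e^{-\sigma}$. Then $qt\ge1-e^{-1/2}>\frac13$, so $\pi:=1/(12qt)\le\frac14$. For $\beta\in[0,1]^d$, let $y$ be a fair sign. Given $y$, let the features be independent bits with means $\pi(1+y\beta_j)$.

If $\mu_\pm$ are the conditional means of $\phi(x)$ given $y=\pm1$, then $H_{\mathcal T}=\frac18\|\mu_+-\mu_-\|^2$. On bits, each factor of the kernel equals $1-q\,1\{x_j\ne x_j'\}$. Therefore

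$$8H_{\mathcal T}=\prod_{j\in\mathcal T}(a+b\beta_j+c\beta_j^2)+\prod_{j\in\mathcal T}(a-b\beta_j+c\beta_j^2)-2\prod_{j\in\mathcal T}(a-c\beta_j^2),$$

where $a=1-2q\pi(1-\pi)$, $b=2q\pi(1-2\pi)$ and $c=2q\pi^2$.

The first two products add up to twice the even-degree part of the first, which contains every term of $2\prod_j(a+c\beta_j^2)$. So $8H_{\mathcal T}$ is a polynomial in $\beta$ with nonnegative coefficients. It has no constant or linear term, and its quadratic part is

$$a^{t-2}b^2\Big(\sum_{j\in\mathcal T}\beta_j\Big)^2+a^{t-2}(4ac-b^2)\sum_{j\in\mathcal T}\beta_j^2.$$

We have $1-1/(6t)\le a\le1$, so $a^{t-2}\ge a^t\ge\frac56$. Also $b\ge1/(12t)$ and $4ac\ge b^2$. Let $\bar\beta_{\mathcal T}$ be the mean of $\beta_j$ over $\mathcal T$. Two consequences follow:

(a) $H_{\mathcal T}-\bar\beta_{\mathcal T}^2/1400$ is a symmetric nondecreasing function of $(\beta_j)_{j\in\mathcal T}$, because $a^{t-2}b^2t^2/8\ge1/1400$.

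(b) $H_{\mathcal T}\le\frac14\max_j\beta_j^2$, because every term has degree at least two and $H_{\mathcal T}\le\frac14$ at $\beta=(1,\dots,1)$.

*Hiding a subset.* Take $t$ disjoint blocks $B_1,\dots,B_t$ of $M=\lfloor d/t\rfloor\ge2$ features each. Draw $J_i\in B_i$ uniformly and independently, and let $\mathcal J=\{J_1,\dots,J_t\}$. Set $\beta_j=\sqrt h$ on $\mathcal J$ and $\beta_j=\sqrt h-\varepsilon$ elsewhere, where

$$\varepsilon=\min\Big\{\sqrt h,\ \sqrt{\frac{5qt\log M}{6m}}\Big\}.$$

By (b), all these distributions lie in $\mathcal P_h$. Given a selector $\hat{\mathcal T}$, put $\omega=|\hat{\mathcal T}\setminus\mathcal J|/t$. By (a),

$$H_{\mathcal J}-H_{\hat{\mathcal T}}\ge\frac{h-(\sqrt h-\omega\varepsilon)^2}{1400}\ge\frac{\omega\varepsilon\sqrt h}{1400}.\tag{11}$$

*Fano's argument.* We show that $\mathbb E\omega\ge\frac14$. Write $\mathrm{kl}(p\|p')$ for the divergence between Bernoulli laws, which is at most $(p-p')^2/(p'(1-p'))$.

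Fix all the $J$'s except $J_i$, and compare with the distribution in which no feature of $B_i$ is raised. Given $y$, only one Bernoulli mean changes, and it changes by $\pi\varepsilon$. All the means $p'$ lie in $[\pi/2,3\pi/2]$, so $p'(1-p')\ge7\pi/16$. As the $J$'s are independent, the mutual information satisfies

$$\mathrm I(J_i;Z)\le \mathrm I\big(J_i;Z\mid(J_{i'})_{i'\ne i}\big)\le\tfrac{16}7m\pi\varepsilon^2\le\tfrac16\log M.$$

The event $J_i\in\hat{\mathcal T}$ would have probability $\mathbb E|\hat{\mathcal T}\cap B_i|/M$ if $J_i$ were redrawn independently of the sample. Apply the data processing inequality to this event, and average over $i$ using the joint convexity of $\mathrm{kl}$. We obtain

$$\mathrm{kl}(1-\mathbb E\omega\,\|\,p_0)\le\tfrac16\log M\qquad\text{for some }p_0\le1/M.$$

If $\mathbb E\omega<\frac14$, the left side is at least $\mathrm{kl}(\frac34\|\frac1M)$. This exceeds $0.13$ when $M=2$, and is at least $\frac34\log M-0.563$ when $M\ge3$. In both cases it exceeds $\frac16\log M$, a contradiction.

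By (11), the expected loss is therefore at least $\varepsilon\sqrt h/5600$ for some $\mathcal J$. Finally, $q\ge(1-e^{-1})\min(1,\sigma)$ and $M^3\ge2d/t$, so $qt\log M\ge\Gamma/5$. Hence $\varepsilon\sqrt h\ge\min\{h,\sqrt{h\Gamma/(6m)}\}$, which proves the lower bound. $\blacksquare$
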